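# Exact Limits of Bayesian Variable Selection for Skewed Heteroscedastic Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine when the spike and slab posterior of the transform-both-sides model selects the true predictors of a skewed heteroscedastic response. The power $\eta\in(0,2)$ and the error variance may both be unknown, and the number $s$ of true predictors may grow. Under regularity conditions, the posterior probability of the true model is $e^{-\lambda_n}+o_P(1)$ for an explicit $\lambda_n$. With a constant inclusion probability, selection among $p$ predictors is therefore consistent if and only if $p=o\{(n/\log n)^{\eta/2}\}$. This disproves an earlier claim of consistency for all $p\le n$. With a beta hyperprior, the exact condition becomes $s=o\{(n/\log p)^{\eta/2}\}$. We also prove almost sure consistency for fixed signals in two cases: with a small inclusion probability over the optimal range $\log p=o(n)$, and with the hyperprior for every polynomial $p$.

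## 1 Introduction

Medical costs and many other responses in health and economic studies are skewed, and their spread changes with their level. Such studies often record many more predictors than are relevant. The transform-both-sides model (Carroll and Ruppert, 1984; Lin et al., 2012) suits these data, because one power parameter governs both skewness and heteroscedasticity while the median stays linear in the predictors. Bayesian methods that learn a transformation and select variables together include those of Gottardo and Raftery (2009) and Maity et al. (2026). A basic question about any such method is whether the posterior probability of the true model tends to one.

For the Gaussian linear model, Johnson and Rossell (2012) showed that common local priors fail when $p$ grows faster than about $\sqrt n$, while suitable non-local priors succeed for $p\le n$. Moreno et al. (2015) found the exponent $1/2$ to be critical for several local priors under a constant inclusion probability. A hyperprior on that probability corrects for multiplicity (Scott and Berger, 2010). Sufficient conditions for $p\gg n$ are given by Narisetty and He (2014), Castillo et al. (2015), Shin et al. (2018) and Rossell (2022).

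The theory has since been extended to two-piece errors (Rossell and Rubio, 2018), unknown symmetric errors (Chae et al., 2019) and Gaussian models with nuisance parameters (Jeong and Ghosal, 2021). For generalized linear models, Lee et al. (2025) obtain consistency of a fractional posterior when $s^3\log p=o(n)$. These results do not cover the transform-both-sides model. Its likelihood is not log-concave, its error law depends on the regression coefficients, and the behavior of its slab at zero depends on an unknown parameter.

The closest work is Wang et al. (2016), who introduced the prior studied here. Their Theorem 1 asserts almost sure consistency for a known $\eta\in(1,2)$, any constant inclusion probability and all $p\le n$. The last step of their proof adds bounds on Bayes factors without counting the models. There are $p-s$ models with one false predictor, and each has a Bayes factor of order $n^{-\eta/2}$, so the sum need not vanish.

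In this article, we find the limit of the posterior probability itself, for an unknown $\eta$ anywhere in $(0,2)$. This gives necessary and sufficient conditions for consistency, and shows that the earlier assertion is false. We then obtain its almost sure conclusion, for much larger $p$, by changing only the prior on the inclusion probability. To our knowledge, these are the first valid selection consistency results for this model with growing $p$.

## 2 Bayesian model for variable selection

### 2.1 Transform-both-sides model and priors

For non-random covariates $x_i\in\mathbb R^p$, the rows of a matrix $X$, the model is
$$g_\eta(Y_i)=g_\eta(x_i^T\beta)+\sigma e_i,\qquad g_\eta(y)=\frac{\operatorname{sgn}(y)|y|^\eta-1}{\eta},\qquad i=1,\dots,n. \tag{1}$$
The $e_i$ are independent $N(0,1)$, and $g_\eta$ is the transformation of Bickel and Doksum (1981). The median of $Y_i$ is $x_i^T\beta$.

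We use the prior of Wang et al. (2016). Given $\eta$ and $\pi_0$, the coefficients are independent. Each is zero with probability $\pi_0$ and otherwise has density
$$f_\eta(t)=\phi\{g_\eta(t);0,\sigma_\beta^2\}\,|t|^{\eta-1}, \tag{2}$$
where $\phi$ is the normal density and $\sigma_\beta$ is fixed. The parameters $\sigma^2$ and $\eta/2$ have independent fixed inverse gamma and beta priors. All results also hold if $\eta$, $\sigma$ or both are fixed at their true values.

Let $\gamma$ be the support of $\beta$, and mark true values by an asterisk. The values $\eta^*\in(0,2)$ and $\sigma^*>0$ are fixed, while $X$ and $\beta^*$ may depend on $n$. Write
$$s=|\gamma^*|,\qquad \beta_{\min}=\min_{j\in\gamma^*}|\beta_j^*|,\qquad \mu_i^*=x_i^T\beta^*,\qquad L=\log(np).$$
We assume throughout that $1\le s\le p/2$ and $p\to\infty$. With $K\ge1$ a constant, we consider two specifications of $\pi_0$. In each, $\omega$ is the prior odds of adding a given predictor to the true model.

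* **(P1)** $\pi_0$ is non-random, and $\omega=(1-\pi_0)/\pi_0$ lies in $[(np)^{-K},K]$.
* **(P2)** $1-\pi_0\sim\mathrm{Beta}(a_0,b_0)$ with $a_0,b_0>0$ fixed, and $\omega=(a_0+s)/(b_0+p-s-1)$.

Neither prior restricts the model size.

## 3 Exact conditions for consistent selection with large $p$

A vector is $k$-sparse if it has at most $k$ non-zero entries. We use three conditions.

* **(C1)** $|x_{ij}|\le K$ and $|\mu_i^*|\le K$ for all $i,j$.
* **(C2)** $n/K\le\|Xu\|^2\le Kn$ for every $n/(KL)$-sparse unit vector $u$.
* **(C3)** $|\mu_i^*|\ge1/K$ for all $i$.

Condition (C2) is weaker than the eigenvalue condition of Wang et al. (2016), and it allows $p\gg n$. Conditions (C1) and (C3) control derivatives of the likelihood, which contain negative powers of $|x_i^T\beta|$. We drop (C3) in §4.

Define
$$\kappa(k)=1+\sup\Big\{n^{-1}\sum_i(x_i^Tu)^4:\ \|u\|=1,\ u\text{ is }k\text{-sparse}\Big\}.$$
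Under (C1) and (C2), $\kappa(k)\le1+K^3k$ for $k\le n/(KL)$. For $j\notin\gamma^*$, let
$$v_j=\frac1{\sigma^{*2}}\min_{a\in\mathbb R^s}\sum_i|\mu_i^*|^{2\eta^*-2}(x_{ij}-x_{i,\gamma^*}^Ta)^2 .$$
Under (C1)–(C3) we have $v_j\asymp n$, and hence
$$\lambda_n:=\frac{2\phi(1/\eta^*;0,\sigma_\beta^2)}{\eta^*}\;\omega\sum_{j\notin\gamma^*}\Big(\frac{2\log p}{v_j}\Big)^{\eta^*/2}\ \asymp\ \omega p\Big(\frac{\log p}{n}\Big)^{\eta^*/2}. \tag{3}$$

**Theorem 1.** *Assume (C1)–(C3), prior (P1) or (P2), and*
$$\kappa(sL)^2s^2L^5=o(n),\qquad sL^2=o(n\beta_{\min}^2).$$
*Then*
$$\Pi(\gamma=\gamma^*\mid y)-e^{-\lambda_n}\to0\quad\text{in probability}. \tag{4}$$
*If $\lambda_n$ is bounded, then also $\Pi(\gamma\supseteq\gamma^*\mid y)\to1$ in probability, and the posterior law of $|\gamma\setminus\gamma^*|$ is within $o_P(1)$ of the Poisson$(\lambda_n)$ law in total variation.*

The two rate conditions hold automatically when the non-zero coefficients are fixed and $p$ is at most polynomial in $n$. The limit is the same whether or not $\eta$ and $\sigma$ are known. The next statement follows at once from (3) and (4).

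**Corollary 1.** *Under the conditions of Theorem 1, with convergence in probability:*

*(a) For constant $\pi_0\in(0,1)$, $\Pi(\gamma=\gamma^*\mid y)\to1$ if and only if $p/(n/\log n)^{\eta^*/2}\to0$.*

*(b) Under (P2), $\Pi(\gamma=\gamma^*\mid y)\to1$ if and only if $s/(n/\log p)^{\eta^*/2}\to0$.*

*In both cases the posterior probability tends to zero if the ratio tends to infinity.*

Part (a) gives a counterexample to Theorem 1 of Wang et al. (2016). Let $p$ be the largest power of two not exceeding $n$. Form $X$ from a $p\times p$ Hadamard matrix whose first column consists of ones, by repeating $n-p$ of its rows once. Take $\beta^*=(2,1,0,\dots,0)$. The eigenvalues of $X^TX$ lie in $[n/2,2n]$, and every median is 1 or 3. Yet $\Pi(\gamma=\gamma^*\mid y)\to0$ in probability for every known $\eta\in(1,2)$ and every $\pi_0\in(0,1)$.

A smaller inclusion probability gives almost sure consistency over a much wider range.

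**Theorem 2.** *Assume (C1)–(C3) and prior (P1) with $\omega=(np)^{-\zeta}$ for a fixed $\zeta>1$. If*
$$\kappa(s)^2s^2L=o(n),\qquad sL=o(n\beta_{\min}^2),$$
*then $\Pi(\gamma=\gamma^*\mid y)\to1$ almost surely, whatever the joint law of the samples for different $n$.*

For bounded $s$ and $p\ge n^c$ with $c>0$, the conditions become $\log p=o(n)$ and $\beta_{\min}\gg(\log p/n)^{1/2}$. Neither order can be improved by any method. To see this, take a design with an intercept and $|x_{ij}|\le1$. Consider the $p-1$ vectors with intercept 2 and one further coefficient equal to $t\in(0,1]$. Their pairwise Kullback–Leibler divergences are $O(nt^2)$, so Fano's inequality rules out consistent selection when $nt^2/\log p$ is below a small constant.

For designs of independent random signs, Bernstein's inequality and a covering argument give $\kappa(k)=O_P(1)$ when $k^2L\le n$. Theorem 2 then needs only $s^2\log(np)=o(n)$, and Theorem 1 covers both sides of the threshold in Corollary 1(b) for $\eta^*<1$ and polynomial $p$.

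The proofs are in the appendix. They combine tests with prior mass bounds, as in Ghosal et al. (2000). They shift the nuisance parameters along a least favorable direction, as in semiparametric Bernstein–von Mises theory (Castillo, 2012). They also use truncated moments, as in sparse detection (Ingster, 1997). The ingredients specific to model (1) are tests that work on the whole non-compact range of $(\eta,\sigma)$, and a bound that removes models of arbitrarily large size. No Laplace approximation in growing dimension is needed.

## 4 Accommodating medians near zero

When the response takes both signs, some medians may be close to zero. There $g_\eta'$ vanishes for $\eta>1$ and is unbounded for $\eta<1$, and the threshold of Corollary 1(a) can fail. For example, let $\beta^*=0$, let $\eta$ and $\sigma$ be known, and let $x_{ij}=\pm1$. Each one-predictor model is then linear in $g_\eta(\beta_j)$, which has a Gaussian prior, so its Bayes factor is at least a constant times $n^{-1/2}$. A constant $\pi_0$ therefore fails once $p/\sqrt n\to\infty$, even if $\eta>1$.

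With the hyperprior, consistency for fixed signals needs no lower bound on the medians.

**Theorem 3.** *Let the $x_{ij}$ come from one infinite bounded array, let $\beta^*\ne0$ be fixed with finite support, and let $Y_1,Y_2,\dots$ be one sequence from (1). Assume (C2) and $p\le n^K$. Under (P2), $\Pi(\gamma=\gamma^*\mid y)\to1$ almost surely. The same holds for constant $\pi_0$ if, in addition, (C3) holds and $p\le n^{\eta^*/2-\epsilon}$ for some $\epsilon>0$.*

For bounded covariates, any beta hyperprior thus delivers the conclusion asserted by Wang et al. (2016). It does so for unknown $\eta\in(0,2)$ and every polynomial $p$.

## 5 Discussion

The transformation induces a slab of order $|t|^{\eta-1}$ at zero. Theorem 1 shows that this moves the critical dimension from $(n/\log n)^{1/2}$ to $(n/\log n)^{\eta/2}$. It helps for $\eta>1$ and hurts for $\eta<1$, the usual case for right-skewed costs. It never reaches $p\asymp n$, so the multiplicity correction must come from the prior on $\pi_0$.

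Our results have some limits. They require $s=o(\sqrt n)$, so for $\eta^*\ge1$ they do not reach the inconsistent side of Corollary 1(b). For growing $s$, our bound on $\beta_{\min}$ contains a factor $\sqrt s$, which Lee et al. (2025) avoid for generalized linear models under further design conditions. We have not treated heavy-tailed errors on the transformed scale.

## Appendix

### Supporting results

Throughout, $n$ is large. The letters $c,C$ denote positive constants that depend neither on $n$ nor on running indices such as $k,T,\theta$. "High probability" means probability $1-O(n^{-2})$.

Put $N=n/L$, $\tau=(\eta,\sigma)$, $\theta=(\beta,\tau)$ and $\delta=\beta-\beta^*$. If a component of $\tau$ is known, delete it everywhere below. Let $\ell(\theta)$ be the log-likelihood ratio against $\theta^*$. The symbols $P$ and $E$ refer to $\theta^*$.

Let $w_k$ be the prior probability of one model of size $k$, and let $\Pi_\gamma$ be the prior of $\theta$ given $\gamma$. Set $\nu=\sum_\gamma(w_{|\gamma|}/w_s)\Pi_\gamma$ and $m=\int e^\ell d\Pi_{\gamma^*}$. For a parameter set $A$ and an event $G$,
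$$\frac{\Pi(A\mid y)}{\Pi(\gamma=\gamma^*\mid y)}=\frac1m\int_Ae^\ell d\nu,\qquad E\Big[1_G\int_Ae^\ell d\nu\Big]=\int_AP_\theta(G)\,d\nu. \tag{5}$$

Under (P1),
$$\nu\{|\gamma\setminus\gamma^*|=k\}\le(1+1/\omega)^s(\omega p)^k/k!\le e^{CsL}(\omega p)^k/k!. \tag{6}$$
Under (P2), $\omega p\asymp s$. The total mass of $\nu$ is $1/w_s\le e^{CsL}$, as one sees by restricting $1-\pi_0$ to $[1/(4p),1/(2p)]$. Also, for $k\le p-s$,
$$\frac{w_{s+k}}{w_s}=\prod_{l=0}^{k-1}\frac{a_0+s+l}{b_0+p-s-1-l}\le\{C(s+k)/p\}^k. \tag{7}$$

The slab satisfies $f_\eta(t)\le C|t|^{\eta-1}$. For $\eta\in[\eta^*/2,2]$ and $\rho>0$,
$$\int_{\|b\|\le\rho\sqrt k}\prod_{j=1}^k|b_j|^{\eta-1}db\le e^k\Big(\int|t|^{\eta-1}e^{-t^2/\rho^2}dt\Big)^k\le(C\rho^\eta)^k. \tag{8}$$

Up to a constant, the log density of $Y_i$ at median $\mu$ is
$$(\eta-1)\log|Y_i|-\log\sigma-\{g_\eta(Y_i)-g_\eta(\mu)\}^2/(2\sigma^2).$$
Let $W_i=1+Y_i^4+\big|\log|Y_i|\big|$. In a small fixed neighborhood of $(\mu_i^*,\tau^*)$, the derivatives in $\tau$ up to order three are bounded by $CW_i$. Under (C3), so are those involving $\mu$. Dominated convergence gives the usual score and information identities.

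The variable $\operatorname{sgn}(Y_i)|Y_i|^{\eta^*}$ is normal with bounded mean and fixed variance. Each moment of $W_i$ is therefore uniformly bounded, and a fourth moment bound gives $\sum_iW_i^4\le Cn$ with high probability.

Let $\xi_i$ be independent and centered, with $|\xi_i|\le CW_i$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives
$$E\exp\Big\{t\sum\xi_i-\tfrac12t^2\sum(\xi_i^2+E\xi_i^2)\Big\}\le1,$$
as in Bercu and Touati (2008). Hence, for a large constant $C'$,
$$P\Big(\Big|\sum\xi_i\Big|>C'\sqrt{nL},\ \sum W_i^4\le Cn\Big)\le e^{-3L}. \tag{9}$$

Write $\mathbf e=(e_i)$ and $\varepsilon_i(\eta)=g_\eta(Y_i)-g_\eta(\mu_i^*)$. With high probability, for all $\eta$ near $\eta^*$,
$$\sum W_i^4\le Cn,\quad \|X^T\mathbf e\|_\infty+\|\nabla_\tau\ell(\theta^*)\|\le C\sqrt{nL},\quad\|\varepsilon(\eta)-\sigma^*\mathbf e\|\le C\sqrt n|\eta-\eta^*|. \tag{10}$$

**Lemma 1.** *Assume (C1), (C2), and that at least $cn$ medians satisfy $|\mu_i^*|\ge1/K$. Let $N\to\infty$ and $\bar k=o(N^{1/2})+O(N^{\eta^*/2})$. There is an event $G$ of high probability, on which (10) holds, with the following property. For every $M$ there is $M'$ such that $P_\theta(G)\le e^{-MkL}$ whenever $1\le k\le\bar k$, $\delta$ is $k$-sparse, and either*

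*(a) $\|\tau-\tau^*\|\ge M'\sqrt{k/N}$, or*

*(b) (C3) holds and $\|\theta-\theta^*\|\ge M'\sqrt{k/N}$.*

*Proof. Step 1: three values of the distribution function identify $\tau$.* Let $\mathcal M=\{\mu:1/K\le|\mu|\le K\}$ and $\langle\tau\rangle=\min(1,\|\tau-\tau^*\|)$. Put $z_t=\{g_\eta(t)-g_\eta(\mu)\}/\sigma$ and
$$F(\mu,\tau)=\{\Phi(z_0),\Phi(z_{3K}),\Phi(z_{6K})\}.$$
For $t\in\{0,3K,6K\}$, $1/(2K)\le|\mu|\le2K$ and every $\tau$,
$$|\partial_\mu\Phi(z_t)|=\frac{|z_t|\Phi'(z_t)\,|\mu|^{\eta-1}}{\big|\int_\mu^t|y|^{\eta-1}dy\big|}\le C .$$
Since $F$ is bounded, it follows that for all $\mu\in\mathcal M$, $\mu'\in\mathbb R$ and $\tau$,
$$\|F(\mu',\tau)-F(\mu,\tau)\|\le C\min(1,|\mu'-\mu|). \tag{11}$$

We have $z_{3K}-z_0=(3K)^\eta/(\eta\sigma)$ and $z_{6K}-z_0=2^\eta(z_{3K}-z_0)$. These identities express $\tau$ as a function of $F$ that is smooth near the compact set $F(\mathcal M,\tau^*)$. Thus $\|F(\mu,\tau)-F(\mu,\tau^*)\|\ge c\langle\tau\rangle$ on $\mathcal M$.

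The $\mu$-derivative of this difference is at most $C\langle\tau\rangle$ on $\mathcal M$. This follows from smoothness when $\tau$ is near $\tau^*$, and from (11) otherwise. By the pigeonhole principle, there is a set $I$ of at least $cn$ indices whose medians lie in one sufficiently short interval of $\mathcal M$. The average $\bar F(\tau)$ of $F(\mu_i^*,\tau)$ over $I$ then satisfies
$$\|\bar F(\tau)-\bar F(\tau^*)\|\ge c\langle\tau\rangle\quad\text{for all }\tau. \tag{12}$$
Let $\hat F$ be the empirical distribution function of $(Y_i)_{i\in I}$ at the same three points.

*Step 2: sign statistics.* For $i\in I$, obtain $a_i$ by clipping $x_i^T\delta$ to $[-1,1]$ and rounding toward zero to a multiple of $1/n$. For a given support of size $k$, the vector $a$ is determined by the signs of $O(n^2)$ affine functions on $\mathbb R^k$. These have at most $(Cn^2)^k$ sign patterns. So $k$-sparse vectors $\delta$ produce at most $e^{CkL}$ vectors $a$.

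Put $R_a=\sum_{i\in I}a_i\operatorname{sgn}(\mu_i^*+a_i-Y_i)$. The true density of $Y_i$ is bounded below near $\mu_i^*$, so $ER_a\ge c\|a\|^2$. The point $\mu_i^*+a_i$ lies between $\mu_i^*$ and $x_i^T\beta$, so $E_\theta R_a\le0$ for every $\tau$.

Let $G$ be the event on which (10) holds, $\|\hat F-\bar F(\tau^*)\|\le CN^{-1/2}$, and
$$R_a\ge c\|a\|^2-C\|a\|\sqrt{kL}$$
for all $k$ and all such $a$. By Hoeffding's inequality and a union bound, $G$ has high probability.

*Step 3: part (a).* Let $\rho=M''\sqrt{k/N}$ with $M''$ large. Then $\rho=o(1/\log N)$ uniformly in $k\le\bar k$.

Suppose first that $\sum_{i\in I}\min\{1,(x_i^T\delta)^2\}\ge n\rho^2$. Then $\|a\|\ge\sqrt n\rho/2$, so $R_a\ge c\|a\|^2/2$ on $G$. Hoeffding's inequality gives $P_\theta(G)\le e^{-cn\rho^2}$.

Otherwise, (11) gives $\|E_\theta\hat F-\bar F(\tau)\|\le C\rho$. If $\|\tau-\tau^*\|\ge C_2\rho$ with $C_2$ large, then (12) forces $\|\hat F-E_\theta\hat F\|\ge\rho$ on $G$. Hence $P_\theta(G)\le6e^{-cn\rho^2}$. Since $n\rho^2=M''^2kL$, part (a) follows.

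*Step 4: part (b).* It remains to treat $\|\tau-\tau^*\|\le C_2\rho$ and $\|\delta\|\ge t:=C_3\rho$, with $C_3$ large. Let $u=\delta/\|\delta\|$. On $G$, (10) gives
$$(Xu)^T\varepsilon(\eta)\le C(1+C_2)n\rho .$$
Under $P_\theta$ this statistic is normal with variance at most $Cn$. For $\mu\in\mathcal M$ and all real $z$, integrating $|y|^{\eta-1}$ gives
$$|g_\eta(\mu+z)-g_\eta(\mu)|\ge c|z|(1+|z|)^{-(1-\eta)_+}.$$
Since $g_\eta$ is increasing, the mean of the statistic is at least
$$\sum_i(x_i^Tu)\{g_\eta(\mu_i^*+tx_i^Tu)-g_\eta(\mu_i^*)\}\ge cnt\,(1+Kt\sqrt k)^{-(1-\eta)_+}.$$
The last factor tends to one. Indeed, $t\sqrt k\to0$ if $\eta^*<1$, and $(1-\eta)_+=o(1/\log N)$ if $\eta^*\ge1$. For large $C_3$, the normal tail bound gives $P_\theta(G)\le e^{-cn\rho^2}$. ∎

**Lemma 2.** *Assume (C1) and (C2), and let (10) hold on $G$. If $k\to\infty$ and $k^2=o(N)$, then $\int P_\theta(G)\,d\Pi_\gamma\le2e^{-k/4}$ for every model with $|\gamma|\ge k$.*

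*Proof.* On $G$ we have $\sum Y_i^2\le C_0n$ for some $C_0\ge1$. Put $\psi(\beta)^2=\sum_i\min\{(x_i^T\beta)^2,n/k\}$. Under $P_\theta$, the events $\{|Y_i|\ge|x_i^T\beta|\}$ are independent and have probability at least $1/2$. Chernoff's lower tail bound therefore gives $P_\theta(G)\le e^{-k/4}$ when $\psi(\beta)^2\ge4C_0n$.

It remains to bound the prior probability of $\{\psi^2<4C_0n\}$. The function $\psi$ is even, subadditive and non-decreasing along rays. Let $C_4=4\sqrt{C_0K}$. If $u$ is $k$-sparse with norm $C_4$, then $(x_i^Tu)^2\le K^2C_4^2k\le n/k$. Hence $\psi(u)=\|Xu\|\ge4\sqrt{C_0n}$.

Now condition on $\tau$ and on all but $k$ of the coefficients in $\gamma$. The resulting section of $\{\psi^2<4C_0n\}$ has diameter at most $C_4$. Fix a point of this section. Every other point is within $C_4\sqrt{2/k}$ of it in at least $k/2$ coordinates. The section thus has probability at most $2^k\varrho_k^{k/2}$, where $\varrho_k$ is the supremum over $\eta$ of the slab mass of an interval of that half-length.

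As $\eta\downarrow0$, the distribution functions $\Phi\{g_\eta(\cdot)/\sigma_\beta\}$ converge to a lognormal distribution function. By Pólya's theorem, they therefore extend to a path on $\eta\in[0,2]$ that is continuous in the supremum norm. So they are uniformly equicontinuous, and $\varrho_k\to0$. ∎

Lemmas 3–5 assume the conditions of Theorem 1 or Theorem 2. Put
$$k_0=\lceil M_0sL\rceil\ \text{(Theorem 1)},\qquad k_0=\lceil M_0s\rceil\ \text{(Theorem 2)},\qquad r=M_0'\sqrt{k_0/N},$$
with constants $M_0,M_0'\ge1$ to be chosen in Lemma 4. Write $\kappa=\kappa(s+k_0)$. Splitting a vector into boundedly many pieces shows that $\kappa(Ck)=O\{\kappa(k)\}$. So in both cases $\kappa^2k_0^2=o(N)$, $\kappa r\to0$, $r\log N\to0$ and $r=o(\beta_{\min})$. Also $\|\beta^*\|\le C$, by (C1) and (C2).

Let $V=\nabla\ell(\theta^*)$ and $H=\operatorname{cov}(V)$. For one observation, the scores for $\mu$ and $\sigma$ are non-zero multiples of $e_i$ and $e_i^2-1$. Unlike these, the score for $\eta$ is unbounded near $Y_i=0$. The three scores are therefore linearly independent. By compactness of $\mathcal M$ and (C2), $u^THu\asymp n\|u\|^2$ whenever the $\beta$-part of $u$ is $n/(KL)$-sparse.

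Let $D$ index the coordinates $(\beta_{\gamma^*},\tau)$. From now on $T$ denotes a set of predictors disjoint from $\gamma^*$, of size $k\le k_0$. For $j\notin\gamma^*$, let $h_j$ be the $j$th coordinate vector minus its $H$-orthogonal projection on $\mathbb R^D$. Put $U_j=h_j^TV$ and $h(b)=\sum_{j\in T}b_jh_j$. Then $\|b\|\le\|h(b)\|\le C\|b\|$.

**Lemma 3.** *For every fixed $A$, the following hold with high probability. First, $\max_j|U_j|\le C\sqrt{nL}$. Second, for all $T$ and all $\theta$ with $\theta-\theta^*\in\mathbb R^{D\cup T}$ and $\|\theta-\theta^*\|\le Ar$, the restriction of $\nabla^2\ell(\theta)+H$ to $\mathbb R^{D\cup T}$ has operator norm at most $C\kappa nr$. Third, $m\ge e^{-C_1sL}$, where $C_1$ does not depend on $M_0,M_0'$.*

*Proof.* The variable $U_j$ is a centered normal variable of variance $O(n)$, plus a term bounded by $C\|\nabla_\tau\ell(\theta^*)\|$. The first claim follows from (10) and a union bound.

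At $\theta=\theta^*$, (9) bounds all entries of $\nabla^2\ell+H$ that involve $\tau$ by $C\sqrt{nL}$. They contribute at most $C\sqrt{nk_0L}$ to the norm. The quadratic form of the $\beta$-block at a unit vector $u$ is
$$\sum_ie_i\,g_{\eta^*}''(\mu_i^*)(x_i^Tu)^2/\sigma^*,$$
which is normal with variance at most $C\kappa n$. A union bound over supports and $1/4$-nets, with at most $(9p)^{s+k_0}$ points in all, bounds this block by $C\sqrt{\kappa nk_0L}$.

In the stated region, $|x_i^T\delta|\le C\sqrt{k_0}\,r\to0$. By Hölder's inequality, third derivatives of $\ell$ in unit directions of $\mathbb R^{D\cup T}$ are at most
$$C\Big(\sum W_i^4\Big)^{1/4}(\kappa n)^{3/4}\le C\kappa n .$$
This proves the second claim.

For $\alpha\in\mathbb R^D$ with $\|\alpha\|\le n^{-1/2}$, we now have $\ell(\theta^*+\alpha)+\ell(\theta^*-\alpha)\ge-C$. The volume of this ball and the prior density on it are both at least $e^{-CsL}$. Pairing $\alpha$ with $-\alpha$ gives the third claim. ∎

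Define
$$\Lambda_n=\omega pN^{-\eta^*/2},\qquad \mathcal L=\{|\gamma\setminus\gamma^*|\le k_0,\ \|\theta-\theta^*\|\le r\}.$$
Since $r<\beta_{\min}$, every model in $\mathcal L$ contains $\gamma^*$.

**Lemma 4.** *For suitable $M_0,M_0'$, with high probability $\int_{\mathcal L^c}e^\ell d\Pi_{\gamma^*}\le e^{-L}m$. In the setting of Theorem 2, or of Theorem 1 with $\Lambda_n$ bounded, the same holds with $\nu$ in place of $\Pi_{\gamma^*}$.*

*Proof.* By (5), Lemma 3 and Markov's inequality, it suffices to bound the integral of $P_\theta(G)$ over $\mathcal L^c$ by $e^{-(C_1+3)sL}$. We first treat the layers $|\gamma\setminus\gamma^*|=k$ with $k>k_0$, which matter only for the second claim.

* For Theorem 2, (6) bounds each layer by $e^{CsL-(\zeta-1)kL}$.
* For Theorem 1 under (P2), Lemma 2 bounds their total by $2e^{CsL-k_0/4}$.
* For Theorem 1 under (P1), (6) bounds each layer with $k>e^2\omega p$ by $e^{CsL-k}$. The remaining layers have $k=O(N^{\eta^*/2})$ and mass at most $e^{CkL}$. By Lemma 1(b), the part of such a layer with $\|\theta-\theta^*\|>C\sqrt{k/N}$ contributes at most $e^{-kL}$. On the rest, $|\eta-\eta^*|=o(1/\log N)$. So (6) and (8) bound its mass by $e^{CsL}(C\Lambda_n)^k/k!\le e^{CsL-k}$.

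In each case a large $M_0$ makes the total at most $e^{-(C_1+4)sL}$. The layers with $k\le k_0$ have total mass at most $e^{Ck_0L}$, whatever $\Lambda_n$ is. Lemma 1(b) with a large $M_0'$ bounds their contribution outside $\mathcal L$ by $e^{-(C_1+4)sL}$. ∎

For $1\le k\le k_0$, put
$$B_T=\frac1m\int_{\|\theta-\theta^*\|\le2r}e^\ell\,d\Pi_{\gamma^*\cup T},\qquad S_k=\sum_{|T|=k}\frac{w_{s+k}}{w_s}B_T .$$
Whenever the second claim of Lemma 4 applies, with high probability
$$1/\Pi(\gamma=\gamma^*\mid y)=1+\sum_{k=1}^{k_0}S_k+O(e^{-L}). \tag{13}$$

Let $f^+$ and $f^-$ be the supremum and infimum of $f_\eta$ over $|\eta-\eta^*|\le2r$. For a large constant $M_1$, define
$$B_T^\pm=\int_{\|b\|\le M_1\sqrt{k/N}}e^{\ell\{\theta^*+h(b)\}}\prod_{j\in T}f^\pm(b_j)\,db .$$
A likelihood ratio has mean one. Since $r\log N\to0$, (8) gives
$$E(B_T^++e^{-3kL})\le(CN^{-\eta^*/2})^k. \tag{14}$$

**Lemma 5.** *There is a non-random $\Delta_n\ge0$, which is $o(1)$ for Theorem 1 and $o(L)$ for Theorem 2, such that with high probability, for all $T$,*
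$$B_T\le e^{k\Delta_n}B_T^++e^{-3kL}.$$
*For Theorem 1 and fixed $k$, also $B_T\ge\{1-o(1)\}B_T^-$ uniformly in $T$, with high probability.*

*Proof.* In the model $\gamma^*\cup T$, write $\theta=\theta^*+\alpha+h$ with $h=h(b)$ and $\alpha\in\mathbb R^D$. This change of variables has Jacobian one. If $\|\theta-\theta^*\|\le2r$, then $\|\alpha\|+\|h\|\le Cr$. Because $\alpha^THh=0$,
$$\ell(\theta)-\ell(\theta^*+\alpha)-\ell(\theta^*+h)=\int_0^1\!\!\int_0^1\alpha^T\{\nabla^2\ell(\theta^*+t\alpha+t'h)+H\}h\,dt\,dt'.$$
By Lemma 3, this is at most $C\kappa k_0L\|b\|$ in absolute value.

Let $q(\alpha)$ be the density of $\Pi_{\gamma^*}$ at $\theta^*+\alpha$. By (2), $\|\nabla\log q\|\le C(\sqrt s/\beta_{\min}+sL)$ on the ball of radius $Cr$. Therefore
$$e^{\ell(\theta)}q(\alpha+h_D)=e^{\ell(\theta^*+\alpha)}q(\alpha)\;e^{\ell(\theta^*+h)}\;e^{\mathcal E},\qquad|\mathcal E|\le\Delta_n'\sqrt N\|b\|, \tag{15}$$
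where $\Delta_n'=C(\kappa k_0L+\sqrt s/\beta_{\min})N^{-1/2}$. The rate conditions make $\Delta_n'=o(1)$ for Theorem 1 and $\Delta_n'=o(L)$ for Theorem 2.

Lemma 3 also gives
$$\ell(\theta^*+h)=b^TU_T-\tfrac12\operatorname{var}(b^TU_T)+O(\kappa nr\|b\|^2). \tag{16}$$
Hence $\ell(\theta^*+h)+\mathcal E\le C\sqrt{knL}\,\|b\|-cn\|b\|^2$. For large $M_1$, this is at most $-3kL$ when $\|b\|>M_1\sqrt{k/N}$. For the other $b$, we have $|\mathcal E|\le k\Delta_n$ with $\Delta_n=M_1\Delta_n'$.

Now integrate (15) against the slab densities of $b$. The integral over $\alpha$ is at most $m$, and $\int_{|t|\le2r}f^+\le1$. This gives the upper bound.

For the lower bound, integrate only over $\|\alpha\|\le r$ and $\|b\|\le M_1\sqrt{k/N}=o(r)$. By Lemma 4, the integral over $\alpha$ is then at least $(1-e^{-L})m$. ∎

### Proof of Theorem 1

Passing to subsequences, we may assume that $\Lambda_n$ has a limit in $[0,\infty]$. By (7), (14) and Lemma 5, with high probability $S_k\le\bar S_k$ for all $k$, where the $\bar S_k$ are non-negative and
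$$E\bar S_k\le(C\Lambda_n)^k/k!+(CN^{-\eta^*/2})^k. \tag{17}$$
If $\Lambda_n\to0$, then $\lambda_n\to0$, and the theorem follows from (13) and (17).

Suppose now that the limit is positive. Since $\omega\le C$, we have $p\ge cN^{\eta^*/2}$. Hence $\log p\asymp L$ and $\lambda_n\asymp\Lambda_n$. Under (P2) we also have $s\to\infty$. So under either prior, $w_{s+k}/w_s\sim\omega^k$ for fixed $k$. We claim that
$$S_k/\lambda_n^k\to1/k!\quad\text{in probability, for each fixed }k\ge1. \tag{18}$$

This claim implies the theorem. If $\Lambda_n\to\infty$, then $\Pi(\gamma=\gamma^*\mid y)\le1/(1+S_1)\to0$. If $\Lambda_n$ is bounded, (17) controls the tail in $k$, so $\sum_k|S_k-\lambda_n^k/k!|\to0$ in probability. Together with Lemma 4 and (13), this gives all the assertions. We prove (18) in three steps.

*Step 1: reduction to Gaussian scores.* The scores $V_j=\sum_ix_{ij}|\mu_i^*|^{\eta^*-1}e_i/\sigma^*$ are jointly normal. For $j\notin\gamma^*$, write the residual of $V_j$ after projection on $V_{\gamma^*}$ as $\sqrt{v_j}\,Z_j$. The $Z_j$ are jointly normal and each is standard.

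Let $\xi_1,\xi_2$ be an orthonormal basis for the orthogonal complement of the span of $V_{\gamma^*}$ in the span of $V_D$. Then
$$U_j=\sqrt{v_j}\Big\{Z_j-\sum_l\operatorname{cov}(Z_j,\xi_l)\,\xi_l\Big\}.$$

For any set $J$ of at most $n/(KL)$ indices, the covariance matrix of $(Z_j)_{j\in J}$ has bounded norm. By the Cauchy–Schwarz inequality, $\sum_{j\in J}\operatorname{cov}(Z_j,\xi)^2\le C$ for every $\xi$ of variance one. Since $L^4=o(n)$, at most $CL^3$ indices $j$ can have $|\operatorname{cov}(Z_j,\xi)|>L^{-3/2}$.

Call $j$ *exceptional* if this inequality holds for $\xi_1$ or $\xi_2$. Call $j$ a *neighbor* of $j'$ if it holds for $\xi=Z_{j'}$. Call $T$ *regular* if it contains no exceptional index and no two distinct neighbors. Irregular sets form a fraction $O(L^3/p)=o(1)$ of the sets of size $k$. By (14) and Lemma 5, they contribute $o_P(\lambda_n^k)$ to $S_k$.

*Step 2: factorization.* Substitute $t_j=\sqrt{v_j}\,b_j$ in $B_T^\pm$, so that $|t_j|\le C\sqrt L$. We have $\kappa rL\to0$ and $\xi_l=O_P(1)$. So (16) gives, uniformly over regular $T$ and over $b$,
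$$\ell\{\theta^*+h(b)\}=\sum_{j\in T}(t_jZ_j-t_j^2/2)+o_P(1).$$

Put $\phi_*=\phi(1/\eta^*;0,\sigma_\beta^2)$ and
$$\Psi(z)=\int|t|^{\eta^*-1}e^{tz-t^2/2}dt,\qquad\text{so that}\qquad0<\Psi(0)\le\Psi(z)\le C(1+|z|)e^{z^2/2}.$$
By a union bound, $\max_jZ_j^2\le2\log p$ with probability tending to one. We work on this event.

Since $rL\to0$, on $n^{-1}\le|t_j|\le C\sqrt L$ we have
$$f^\pm(b_j)\,db_j=\{1+o(1)\}\,\phi_*v_j^{-\eta^*/2}|t_j|^{\eta^*-1}dt_j .$$
On $|t_j|<n^{-1}$, the left side is at most $Cv_j^{-\eta^*/2}|t_j|^{\eta^*/2-1}dt_j$, so this range is negligible. The domain of integration contains the cube $\max_j|t_j|\le cM_1\sqrt L$. For large $M_1$, the range $|t|>cM_1\sqrt L$ contributes $o(1)$ to $\Psi(Z_j)$.

Lemma 5 now gives, uniformly over regular $T$,
$$\frac{\omega^kB_T}{\lambda_n^k}=\{1+o_P(1)\}\prod_{j\in T}Q_j,\qquad Q_j=\frac{\omega\phi_*v_j^{-\eta^*/2}\Psi(Z_j)}{\lambda_n}. \tag{19}$$

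*Step 3: a law of large numbers.* For a standard normal $Z$, as $z\to\infty$,
$$E\{\Psi(Z);|Z|\le z\}=\int|t|^{\eta^*-1}P(|t+Z|\le z)\,dt\sim2z^{\eta^*}/\eta^*.$$
Let $Q_j'=Q_j1\{Z_j^2\le2\log p-2\sqrt L\}$ and $Q_j''=Q_j1\{Z_j^2\le2\log p\}$. By (3), both $E\sum Q_j'$ and $E\sum Q_j''$ tend to one. Hence $\sum(Q_j-Q_j')=o_P(1)$. Moreover,
$$\max_jQ_j'\le C\sqrt L\,e^{-\sqrt L}=o(L^{-3}).$$

If $j$ and $j'$ are not neighbors, the joint density of $(Z_j,Z_{j'})$ is $1+O(L^{-1/2})$ times the product of its marginals on the truncation square. Pairs of neighbors, including $j=j'$, contribute at most $CL^3\cdot o(L^{-3})\cdot E\sum Q_j'=o(1)$ to the second moment of $\sum Q_j'$. So its variance tends to zero. Both $\sum Q_j'$ and $\sum Q_j$ therefore tend to one in probability.

The sum of $\prod_{j\in T}Q_j$ over regular $T$ is at most $(\sum Q_j)^k/k!$. Removing the ordered $k$-tuples that contain an exceptional index or a pair of neighbors shows that it is at least
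$$\frac1{k!}\Big\{\Big(\sum Q_j'\Big)^k-Ck^2L^3\max_jQ_j'\,\Big(\sum Q_j'\Big)^{k-1}\Big\}.$$
Both bounds tend to $1/k!$ in probability. With (19), this proves (18). ∎

### Proof of Theorem 2

By (14) and Lemma 5, with high probability $\sum_kS_k$ is bounded by a non-negative variable whose mean is at most
$$\sum_{k\ge1}(C\omega p\,e^{\Delta_n})^k=O\{n^{-(1+\zeta)/2}\}.$$
Here we used $\omega p=n^{-1}e^{-(\zeta-1)L}$ and $\Delta_n=o(L)$. These means are summable in $n$, so the bounding variables tend to zero almost surely. The exceptional probabilities are $O(n^{-2})$. The Borel–Cantelli lemma and (13) complete the proof. ∎

### Proof of Theorem 3

Here $L\asymp\log n$. The medians are bounded and $\|X\beta^*\|^2\ge cn$. After enlarging $K$, condition (C1) holds and at least $cn$ medians satisfy $|\mu_i^*|\ge1/K$. So Lemma 1(a) and Lemma 2 apply. We first assume (P2).

*Step 1: geometry of the transformed medians.* Put
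$$d_i(\delta,\eta)=g_\eta(\mu_i^*+x_i^T\delta)-g_\eta(\mu_i^*),\qquad\chi_n(\delta)=\|d(\delta,\eta^*)\| .$$
The function $\chi_n$ is non-decreasing along rays and in $n$. For all real $\mu$ and $z$,
$$|g_{\eta^*}(\mu+z)-g_{\eta^*}(\mu)|\asymp|z|(|\mu|+|z|)^{\eta^*-1}.$$
The derivative of the logarithm of the right side with respect to $\log|z|$ lies between $\eta_-=\min(1,\eta^*)$ and $\eta_+=\max(1,\eta^*)$. Consequently, for $0\le t\le1$,
$$\chi_n(\delta-\delta')\le C\{\chi_n(\delta)+\chi_n(\delta')\},\qquad\chi_n(t\delta)\le Ct^{\eta_-}\chi_n(\delta). \tag{20}$$

For $O(L)$-sparse $\delta$ with $\|\delta\|_1\le1$, Jensen's inequality and (C2) give
$$c\sqrt n\,\|\delta\|^{\eta_+}\le\chi_n(\delta)\le C\sqrt n\,\|\delta\|^{\eta_-}.$$
Since $\eta_+<2$, monotonicity along rays shows that $\chi_n(\delta)\le L^2$ implies $\|\delta\|\le n^{-1/4}$ for every $O(L)$-sparse $\delta$.

Let $\mathcal V_n$ be the volume of $\{\alpha\in\mathbb R^{\gamma^*}:\chi_n(\alpha)\le1\}$. It is non-increasing in $n$, and $n^{-C}\le\mathcal V_n\le1$. By (20), for every finitely supported $b$ vanishing on $\gamma^*$,
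$$\operatorname{vol}\{\alpha\in\mathbb R^{\gamma^*}:\chi_n(\alpha+b)\le CL^2\}\le L^{C}\mathcal V_n. \tag{21}$$

*Step 2: a lower bound for $m$.* Let $\delta$ be $k$-sparse with $\|\delta\|_1\le1$, and let $\eta$ be near $\eta^*$. Then
$$\|d(\delta,\eta)-d(\delta,\eta^*)\|\le C\sqrt n|\eta-\eta^*| .$$
By Hölder continuity, the vectors $d=d(\delta,\eta)$ have an $n^{-1}$-net of size $e^{CkL}$. A Gaussian union bound and (10) show that, with high probability, for all such $k,\delta,\eta$,
$$|d^T\varepsilon(\eta)|\le C(1+\|d\|)\big(\sqrt{kL}+\sqrt n|\eta-\eta^*|\big). \tag{22}$$
Intersect $G$ with this event.

Take $\delta\in\mathbb R^{\gamma^*}$ with $\chi_n(\delta)\le1$, and $\|\tau-\tau^*\|\le n^{-1/2}$. Taylor's formula and (10) give $\ell(\beta^*,\tau)\ge-C\sqrt L$. By (22),
$$\ell(\beta,\tau)-\ell(\beta^*,\tau)=\sigma^{-2}\{d^T\varepsilon(\eta)-\|d\|^2/2\}\ge-C\sqrt L .$$
Near $\theta^*$, the density of $\Pi_{\gamma^*}$ is bounded above and below by positive constants. So on $G$,
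$$m\ge e^{-C\sqrt L}\,\mathcal V_n/n\ge n^{-C}. \tag{23}$$

*Step 3: localization.* For large constants $M_2$ and then $M_3$, let
$$\mathcal L_n=\{|\gamma\setminus\gamma^*|\le M_2L,\ \|\tau-\tau^*\|\le M_3Ln^{-1/2},\ \chi_n(\delta)\le L^2\}.$$
The total mass of $\nu$ is at most $n^C$. By Lemma 2 and Lemma 1(a), points violating one of the first two constraints contribute at most $n^{-M}$ to $\int P_\theta(G)\,d\nu$, for any prescribed $M$.

Suppose only the third constraint fails. Choose $t<1$ with $\chi_n(t\delta)=L^2$, and let $d=d(t\delta,\eta)$. Then $\|d\|=L^2+O(L)$. On $G$, (22) gives $d^T\varepsilon(\eta)\le CL^3$. Under $P_\theta$, this statistic is normal with variance $\sigma^2\|d\|^2$, and its mean is at least $\|d\|^2$ by monotonicity of $g_\eta$. Hence $P_\theta(G)\le e^{-cL^4}$.

By (5), (23) and the Borel–Cantelli lemma, $m^{-1}\int_{\mathcal L_n^c}e^\ell d\nu\to0$ almost surely. On $\mathcal L_n$ we have $\|\delta\|\le n^{-1/4}$, and so $\gamma\supseteq\gamma^*$.

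*Step 4: a maximal inequality.* Group the sample sizes into blocks by the value of $l=\lfloor\log_2(n/\mathcal V_n)\rfloor$. Within a block, $n$ and $\mathcal V_n$ each vary by at most a factor of two, and $l\asymp\log n$. Let $n_0$ be the first sample size in block $l$.

By (7), for every $n$ in the block and every model $\gamma^*\cup T$ in $\mathcal L_n$,
$$w_{s+|T|}/w_s\le\prod_{j\in T}(Cl/j).$$
Define
$$\bar\nu=\sum_{T\ne\emptyset}\Big\{\prod_{j\in T}(Cl/j)\Big\}\Pi_{\gamma^*\cup T},$$
where $T$ ranges over sets of indices $j\le(2n_0)^K$ outside $\gamma^*$. Restrict $\bar\nu$ to
$$\chi_{n_0}(\delta)\le Cl^2,\qquad\|\delta\|\le n_0^{-1/4},\qquad\|\tau-\tau^*\|\le Cl\,n_0^{-1/2}.$$
This one measure dominates $\nu$ on $\mathcal L_n\cap\{\gamma\ne\gamma^*\}$ for all $n$ in the block.

Each false coefficient is confined to a set of slab mass at most $n_0^{-\eta^*/5}$, and $\sum_jCl/j\le Cl^2$. By (21), the total mass of $\bar\nu$ is at most
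$$l^C\,\frac{\mathcal V_{n_0}}{n_0}\sum_{k\ge1}\big(Cl^2n_0^{-\eta^*/5}\big)^k\le\mathcal V_{n_0}\,n_0^{-1-2c_1} \tag{24}$$
for some $c_1>0$.

As a function of $n$, $\int e^\ell d\bar\nu$ is a non-negative martingale whose mean is this total mass. By Ville's maximal inequality, it ever exceeds $\mathcal V_{n_0}n_0^{-1-c_1}$ with probability at most $n_0^{-c_1}\le2^{-cl}$. These probabilities are summable in $l$. With (23), we obtain
$$\frac1m\int_{\mathcal L_n\cap\{\gamma\ne\gamma^*\}}e^\ell d\nu\to0\quad\text{almost surely}.$$
Step 3 and (5) now prove the first assertion.

For the second assertion, the conditions of Theorem 1 hold and $\Lambda_n\to0$. Use Lemma 4 in place of Step 3. On $\mathcal L$ we have $\|\theta-\theta^*\|\le CLn^{-1/2}$ and $\chi_n(\delta)\le CL$. In Step 4, give each index $j\le(2n_0)^{\eta^*/2-\epsilon}$ the weight $\omega$, and restrict further to $\|\delta\|\le Cl\,n_0^{-1/2}$. The ratio of the geometric series in (24) becomes $Cl^2n_0^{-\epsilon}$, and the rest of the argument is unchanged. ∎
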